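# Partial Optimality in the Linear Ordering Problem at Vanishing Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial optimality condition for the linear ordering problem proves, from the costs alone, that one element precedes another in an optimal order. We give a deterministic polynomial-time algorithm that establishes such relations and is correct on every instance. It subsumes the five conditions of Stein & Andres (2024) and the later αMOT rule of Phung & Hamel (2025). Consider random instances with $n$ elements, noise of constant variance, and a hidden order of strength $\mu$, where $n^{-1/3}\log^5 n\le\mu\le1$. With high probability, the earlier conditions fix no variable of these instances, and our algorithm fixes a fraction $1-o(1)$ of all variables. The main tool is a spectral certificate showing that every prefix of every optimal order is close to a known set.

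## 1. Introduction

The linear ordering problem asks for an arrangement of a finite set that is cheapest with respect to costs on ordered pairs.

**Definition 1.1.** Let $A$ be a set of $n\ge2$ elements, $P_A$ the set of ordered pairs $ab$ of distinct elements, and $c\in\mathbb R^{P_A}$. The *linear ordering problem* is to minimize $\varphi_c(x)=\sum_{ab\in P_A}c_{ab}x_{ab}$ over the set $X_A$ of all $x\in\{0,1\}^{P_A}$ with

$$x_{ab}+x_{ba}=1,\qquad x_{ab}+x_{bv}-1\le x_{av}\qquad\text{for all distinct }a,b,v. \tag{1}$$

We identify $x\in X_A$ with the linear order in which $a<_xb$ if and only if $x_{ab}=1$. The optimal orders depend only on the antisymmetric matrix $w$ with entries $w_{ab}=c_{ba}-c_{ab}$.

The problem is NP-hard (Garey & Johnson, 1979), but some of its variables can be fixed efficiently. Stein & Andres (2024) give five conditions for this purpose. On noisy instances with a hidden order, they observe that the fraction of fixed variables falls as $n$ grows. We ask whether partial optimality can be established for large instances, even if the noise in each cost far exceeds the signal. The following deterministic class captures such instances.

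**Definition 1.2.** Let $\mu>0$ and $\kappa,\rho\ge1$. An instance is *$(\mu,\kappa,\rho)$-planted* if its elements can be numbered $1,\dots,n$ such that $w=m+g$ for antisymmetric matrices $m,g$ with $\mu\le m_{uv}\le\kappa\mu$ for all $u<v$, and

$$\|g[S]\|\le\rho\mu\sqrt{|S|},\qquad \Big|\sum_{v\in I}g_{uv}\Big|\le\rho\mu\sqrt{|I|} \tag{2}$$

for all $S\subseteq A$, all $u\in A$ and all intervals $I\subseteq\{1,\dots,n\}$. Here, $\|g[S]\|$ is the spectral norm of the principal submatrix on $S$.

**Theorem 1.3.** *There is a deterministic polynomial-time algorithm that, for any rational costs, returns a strict partial order $P$ contained in every optimal order, with the following properties.*

*(a) $P$ contains all pairs found by the iterated αMOT rule. If one of the five conditions of Stein & Andres (2024) fixes $x_{ab}=1$, then $ab\in P$ once ties are broken in favor of $a<b$ as in Section 3.*

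*(b) On every $(\mu,\kappa,\rho)$-planted instance, $P$ contains all pairs $uv$ with*
$$v-u\ \ge\ C\kappa^{15}\rho^3\log^{11}n ,$$
*where $C$ is an absolute constant. The algorithm is given neither the numbering nor the parameters.*

Our contributions are as follows. Firstly, we unify the earlier conditions in one linear programming test. Secondly, we introduce a spectral condition that locates the prefixes of all optimal orders, and we derive fixed variables from it. Thirdly, we prove that this condition succeeds on every planted instance. Fourthly, we deduce that almost all variables of random instances are fixed at signal-to-noise ratio $n^{-1/3}\log^5n$, whereas the earlier conditions fix none even at a constant ratio. Proofs of lemmas are in Appendix A.

## 2. Related Work

Improving maps are due to Shekhovtsov (2013), and Shekhovtsov (2014) finds such maps for energy minimization by linear programming. Stein & Andres (2024) apply improving maps to linear orders. Related problems with ties are treated by Stein et al. (2026) and Kawashima & Sukegawa (2026).

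A parallel line of work concerns Kemeny aggregation. It includes the extended Condorcet criterion (Truchon, 1998), the major order theorem (Milosz & Hamel, 2020) and its strengthening αMOT (Phung & Hamel, 2025), which mixes two insertion maps. Section 4.1 extends this mixing, using local search inequalities in the sense of Lancia et al. (2015).

Ceberio et al. (2015) exclude positions of elements by insertion arguments. Karpinski & Schudy (2010) confine optimal positions to windows around a reference order. The width of their windows grows with the square root of the cost of that order, and is thus linear in $n$ under constant noise. Section 4.3 builds on both ideas.

For noisy tournaments with constant signal, Braverman & Mossel (2008) show that optimal orders are close to the hidden order, and they compute one with high probability. Kunisky et al. (2024) show that $n^{-1/2}$ is the signal threshold for estimating the hidden order, and they approximate the objective above it. These guarantees hold with high probability over the input. Partial optimality requires a proof about the exact optima of the given instance. We know of no earlier method that provides such proofs at polynomially small signal.

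Two techniques are borrowed. Lemma 3.1 is the dyadic argument of Rademacher and Menshov, known from triangular truncation (Kwapień & Pełczyński, 1970). A related logarithmic bound for orderings is given by Charikar et al. (2007). The analysis of the convex relaxation in Lemma 7.2 follows the pattern of Guédon & Vershynin (2016).

## 3. Preliminaries

Let $L=\lceil\log_2n\rceil+2$, $W=\max_{u,v}|w_{uv}|$ and $r^+=\max(r,0)$. For $S,T\subseteq A$, let $w(S,T)=\sum_{u\in S,v\in T}w_{uv}$, and let $1_S$ be the indicator vector of $S$.

For an order $x$, let $x[q]$ be the set of its first $q$ elements, with $x[q]=\emptyset$ for $q\le0$ and $x[q]=A$ for $q\ge n$. Define
$$x(p,q]=x[q]\setminus x[p],\qquad \operatorname{dist}(x,y)=\max_q\,\bigl|x[q]\setminus y[q]\bigr| .$$

The *gain* of replacing $x$ by $x'$ is $\varphi_c(x)-\varphi_c(x')$. It equals the sum of $w_{uv}$ over all pairs with $v<_xu$ and $u<_{x'}v$. In particular, the *insertion* that moves $u$ from position $r$ into the gap after $x[q]$ gains
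$$w(x[q],u)-w(x[r],u). \tag{3}$$
An order is *$\nu$-stable* if no insertion gains more than $\nu$. The *mirror image* of a formula is obtained by transposing $w$ and $x$.

**Earlier conditions.** Stein & Andres (2024) fix $x_{ab}=1$ under any of the following conditions, and they use the mirror images as well.

* Transposition (their Proposition 4.4):
$$w_{ab}\ge\textstyle\sum_{v\ne a,b}(w_{bv}+w_{va})^+. \tag{4}$$
* Conditional grouping (4.11), which includes grouping (4.8): for some $R\subseteq A$ with $a\in R$ and $b\notin R$,
$$w_{ab}\ge\textstyle\sum_{u\in R,\,v\notin R}w_{vu}^+. \tag{5}$$
* Shifting (4.15):
$$w(A,v)\ge0\quad\text{for all }v\ne a. \tag{6}$$
* Generalized shifting (4.19): for some $a'\notin\{a,b\}$, with $t_v=w(A\setminus\{a,a'\},v)$, and for both $u\in\{a,a'\}$,
$$\textstyle\sum_{v\ne a,a'}\max\{-w_{av}-w_{a'v},\,-w_{uv},\,t_v\}\le0. \tag{7}$$

Given a partial order $P$ of known pairs, let $N$ be the set of all $v\neq a,b$ with $vb\notin P$ and $av\notin P$. The rule αMOT adds $ab$ to $P$ if, for some $\theta\in[0,1]$,
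$$w_{ab}>\textstyle\sum_{v\in N}\bigl(\theta w_{bv}+(1-\theta)w_{va}\bigr)^+. \tag{8}$$
It is iterated from $P=\emptyset$, together with transitive closure.

**Ties.** Conditions (4)–(7) assert $a<b$ only for *some* optimal order. To *break ties in favor of $a<b$*, we increase $c_{ba}$, and hence $w_{ab}$, by $\epsilon$, where $1/\epsilon$ is twice a common denominator of the costs. Every optimal order of the modified instance is optimal for the original one. Thus, any $P$ returned for the modified instance is partially optimal for the original one.

**Lemma 3.1.** *Let $\|\cdot\|$ be a Euclidean norm on $\mathbb R^A$ with positive coordinate weights. Let $E\in\mathbb R^{A\times A}$ satisfy $|\xi^\top E\eta|\le\lambda\|\xi\|\|\eta\|$ for all $\xi,\eta$. Then, for every $x\in X_A$ and all $S,T\subseteq A$,*
$$\Big|\sum_{u\in T,\ v\in S,\ v<_xu}E_{uv}\Big|\le(L-1)\,\lambda\,\|1_T\|\,\|1_S\| .$$

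## 4. Partial Optimality Conditions

### 4.1. Mixing

Our first condition uses many maps at once. Each has a gain that is affine in $x$.

**Definition 4.1.** For $ab\in P_A$, let $R_{ab}$ minimize the right-hand side of (5) subject to $a\in R$ and $b\notin R$. Let $\mathcal G$ consist of the following functions, for all $ab\in P_A$, and their mirror images:

$$w_{ab}x_{ba}+\textstyle\sum_{v\ne a,b}w_{av}(x_{va}-x_{vb}), \tag{9}$$
$$\textstyle\sum_{u\in R,\,v\notin R}w_{uv}x_{vu}\qquad\text{for }R=\{a\}\text{ and }R=R_{ab}, \tag{10}$$
$$\textstyle\sum_{v\ne a}w(A,v)\,x_{va}, \tag{11}$$
$$\textstyle\sum_{v\ne a,b}\bigl(w_{av}x_{va}+(w_{bv}+w(A\setminus\{a,b\},v))\,x_{vb}\bigr). \tag{12}$$

For $P\subseteq P_A$, let $Q(P)$ be the polytope of all $x\in[0,1]^{P_A}$ that satisfy (1), $x_{uv}=1$ for all $uv\in P$, and $G(x)\le0$ for all $G\in\mathcal G$.

**Proposition 4.2.** *Let $P$ be contained in every optimal order, and let $ab\in P_A$. Suppose that, for some $uv\in P_A$,*
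$$\text{no }x\in Q(P)\text{ has }x_{ba}=1\text{ and }x_{uv}\in\{0,1\}. \tag{13}$$
*Then $a<b$ in every optimal order.*

*Proof.* On $X_A$, each function is the gain of a map. For (9), insert $a$ directly before $b$. For (10), move $R$ to the front. For (11), move the elements before $a$ to the end. For (12), put $a$ and $b$ first in their current order, then the other elements that were after $b$, then those that were before $b$. The last two cases use $w(S,S)=0$. Hence, every optimal order lies in $Q(P)$. □

**Proposition 4.3.** *Condition (8) implies (13) for the same $P$. Each of (4)–(7) and their mirror images implies (13) for every $P$, once ties are broken in favor of the pair that it fixes.*

*Proof.* Suppose that $x\in Q(P)$ has $x_{ba}=1$. In each case, we find a positive convex combination of the values $G(x)$, which is a contradiction.

By (1), $z_v:=x_{va}-x_{vb}$ lies in $[0,1]$. It vanishes if $vb\in P$ or $av\in P$. Combine the insertion of $b$ directly after $a$, with weight $\theta$, and (9), with weight $1-\theta$. The result is
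$$w_{ab}-\textstyle\sum_{v\in N}z_v\bigl(\theta w_{bv}+(1-\theta)w_{va}\bigr),$$
which is positive under (8). After tie-breaking, (4) implies (8) with $\theta=\frac12$.

Below, $w$ denotes the matrix before tie-breaking. Under (5), the function (10) for $R_{ab}$ is at least $w_{ab}+\epsilon-\sum_{u\in R_{ab},v\notin R_{ab}}w_{vu}^+\ge\epsilon$. Under (6), the function (11) is at least $\epsilon x_{ba}=\epsilon$.

Now assume (7). Since $\sum_{v\ne a,a'}t_v=0$, every maximum in (7) equals $t_v$. Therefore,
$$t_v+w_{av}+w_{a'v}\ge0,\qquad t_v+w_{av}\ge0,\qquad t_v+w_{a'v}\ge0. \tag{14}$$
We take $aa'$ as the auxiliary pair in (13). If $x_{aa'}=1$, then $x_{va'}\ge x_{va}$, and (12) for the pair $aa'$ equals
$$\epsilon+\sum_{v\ne a,a'}\bigl(x_{va}(t_v+w_{av}+w_{a'v})+(x_{va'}-x_{va})(t_v+w_{a'v})\bigr)\ge\epsilon .$$
If $x_{aa'}=0$, we use (12) for $a'a$ in the same way. Mirror images follow by symmetry. □

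*Example 1.* Add the gains of moving $a$ to the front and of moving $b$ to the end. By (1), $x_{ba}=1$ implies $x_{va}+x_{bv}\ge1$. Thus, (13) holds whenever
$$2w_{ab}+\textstyle\sum_{v\ne a,b}\min\{w_{av},\,w_{vb},\,w_{av}+w_{vb}\}>0. \tag{15}$$

### 4.2. Local Grouping

Condition (5) charges all adverse entries across a cut to a single pair. We now allow these entries to cancel against favorable ones, and we apply the grouping map only inside a short interval of the unknown order. To bound the cancellation, we need to know which elements can occupy this interval. We therefore give each element a weight that measures how strongly it prefers to be elsewhere.

A *scale* is a power of two in $\{1,\dots,n\}$.

**Definition 4.4.** Fix $y\in X_A$ and $\nu>0$. For $p\in\{0,\dots,n\}$ and a scale $s$, an element $u$ is *$(p,s)$-remote* if

* $u\in y[p-s]$ and $w(u,y(p-s,p])\ge\nu s/2$, or
* $u\notin y[p+s]$ and $w(y(p,p+s],u)\ge\nu s/2$.

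Let $\omega_p(u)=2s$ for the largest such $s$, and $\omega_p(u)=1$ if there is none. Let
$$\|\xi\|_{p,d}^2=\sum_{u\in A}(d+\omega_p(u))\,\xi_u^2 .$$

**Definition 4.5.** Let $\kappa\ge1$ be a power of two and $h$ a positive integer. Put $K=32\kappa$ and $\delta=1/(100K^3L^2)$. The order $y$ is *$(\nu,\kappa,h)$-certified* if the following hold for every $p\in\{0,\dots,n\}$.

**(C1)** For every scale $s\ge h$, at most $\delta h$ elements outside $y(p-s,p+s]$ fail to be $(p,s)$-remote.

**(C2)** There are real matrices $M,E$ with $w=M+E$ such that $|M_{uv}|\le\kappa\nu$ for all $u,v$, $M_{uv}\ge\nu$ for all $u\in y[p]$ and $v\notin y[p]$, and
$$|\xi^\top E\eta|\le\delta\nu\sqrt{h/d}\;\|\xi\|_{p,d}\,\|\eta\|_{p,d} \tag{16}$$
for all $\xi,\eta\in\mathbb R^A$ and all integers $d$ with $h\le d\le n$.

If a stable order deviates much from a certified one, then much of the deviation occurs within one short interval of small weight:

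**Lemma 4.6.** *Let $y$ be $(\nu,\kappa,h)$-certified and $x$ be $\nu$-stable. Suppose that $e=\operatorname{dist}(x,y)>h$, and let $p$ attain this distance. Then there is an integer $d$ with $h\le d\le\min\{2Ke,n\}$ such that $Z=x(p-d,p+d]$ has the following properties:*

1. *$Z$ contains at least $e/2$ elements of $y[p]\setminus x[p]$ and at least $e/2$ elements of $x[p]\setminus y[p]$.*
2. *$\|1_Z\|_{p,d}^2\le5Kd^2$.*

**Proposition 4.7.** *If $y$ is $(\nu,\kappa,h)$-certified, then every optimal order $x$ has $\operatorname{dist}(x,y)\le h$.*

*Proof.* An optimal order $x$ is $\nu$-stable. Suppose that $e=\operatorname{dist}(x,y)>h$, and take $p,d,Z$ from Lemma 4.6. Inside the interval $Z$, move $Z\cap y[p]$ in front of $Z\setminus y[p]$, keeping the order within both sets. The gain is the sum of $w_{uv}$ over
$$Y=\{uv : u\in Z\cap y[p],\ v\in Z\setminus y[p],\ v<_xu\}.$$
By the first property, $|Y|\ge e^2/4$. On $Y$, we have $M_{uv}\ge\nu$. By (16), Lemma 3.1 and the second property,
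$$\Big|\sum_{uv\in Y}E_{uv}\Big|\le L\delta\nu\cdot5Kd^2\le20LK^3\delta\,\nu e^2=\frac{\nu e^2}{5L}.$$
The gain is therefore positive, which contradicts optimality. □

### 4.3. Insertion

Approximate knowledge of all prefixes restricts the position of each element.

**Definition 4.8.** For $y\in X_A$, $h\ge0$ and $u\in A$, let
$$F_u=\bigl\{r\in\{1,\dots,n\} : w(y[r],u)\ge\max_q w(y[q],u)-4hW\bigr\}.$$

**Proposition 4.9.** *If every optimal order $x$ has $\operatorname{dist}(x,y)\le h$, then every optimal order places each $u$ at a position in $F_u$. In particular, $\max F_a<\min F_b$ implies $a<b$ in every optimal order.*

*Proof.* Let $u$ have position $r$ in an optimal order $x$. By (3), $w(x[r],u)\ge w(x[q],u)$ for all $q$. Replacing $x$ by $y$ changes either side by at most $2hW$. □

## 5. Efficient Algorithms

We now show how to test the conditions and how to choose $y$. We use that the ellipsoid method solves convex programs to any prescribed accuracy in polynomial time, given polynomial-time approximate evaluation and membership, and explicit inner and outer balls (Grötschel et al., 1988).

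**Mixing.** Each $R_{ab}$ is a minimum cut, and $|\mathcal G|=O(n^2)$. Testing (13) for one pair $ab$ takes $O(n^2)$ linear programs.

**Local grouping.** The weights and (C1) are evaluated directly. For (C2), let $\Lambda_d$ be the diagonal matrix with entries $(d+\omega_p(u))^{-1/2}$. The entrywise constraints confine $M$ to a box, and (16) says that the convex function
$$\max_{h\le d\le n}\ \frac{\sqrt{d/h}}{\delta\nu}\,\|\Lambda_d(w-M)\Lambda_d\|$$
is at most $1$. We estimate its minimum over the box to within $1/8$ and accept if the estimate is at most $3/4$. This test accepts only if (C2) holds. It does accept if (C2) holds with $\delta/2$ in place of $\delta$.

**Reference order.** Assume $W>0$ and put $\tau=W/n^2$. For $Z\subseteq A$ with $|Z|\ge2$, let $\mathcal X_Z$ be the set of all $X\in[0,1]^{Z\times Z}$ with zero diagonal, $X_{uv}+X_{vu}=1$ for $u\ne v$, and nuclear norm $\|X\|_*\le L|Z|$.

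By Lemma 3.1 and the duality of the nuclear and spectral norms, $\mathcal X_Z$ contains every linear order of $Z$. In the coordinates above the diagonal, it also contains the ball of radius $\frac12$ about the point with all coordinates $\frac12$, since that point has nuclear norm $|Z|-1$.

To *re-sort* $Z$, we compute $X\in\mathcal X_Z$ that maximizes $\frac12\sum_{u,v}w_{uv}X_{uv}$ to within $\tau$, and we order $Z$ by decreasing row sums of $X$.

Starting from any order, we apply an insertion or re-sort an interval as long as one such step gains more than $\tau$. The values of $\varphi_c$ differ by at most $n^2W$, so there are at most $n^4$ steps. We call the result the *reference order*.

## 6. Combining Partial Optimality

The conclusions of Propositions 4.2, 4.7 and 4.9 hold for all optimal orders. They can therefore be applied simultaneously.

**Algorithm 1.**

1. If $W=0$, return $\emptyset$. Otherwise, compute the reference order $y$.
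2. Test $y$ for all $\nu=2^i\tau\le2W$ with integer $i\ge0$, all powers of two $\kappa\le n$, and all $h\le n$. Keep the least accepted $h$, or $h=n$ if none is accepted.
3. Set $P=\{ab:\max F_a<\min F_b\}$.
4. While some $ab\notin P$ satisfies (13), add it to $P$.
5. Return $P$.

**Proposition 6.1.** *Algorithm 1 runs in polynomial time, returns a strict partial order contained in every optimal order, and satisfies Theorem 1.3(a).*

*Proof.* The running time follows from Section 5. By Propositions 4.7, 4.9 and 4.2, $P$ is contained in every optimal order, and is thus acyclic. At termination, $P$ is transitive, because (1) implies (13) for any pair obtained by transitivity.

The right-hand side of (8) does not increase as $P$ grows. By Proposition 4.3 and induction over the iterations of αMOT, the final $P$ contains all pairs found by that rule. The claim on (4)–(7) also follows from Proposition 4.3. □

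## 7. Planted and Synthetic Instances

We now determine how many variables are fixed, first for planted instances and then for random ones.

**Planted instances.** Let $\pi$ denote the order $1<\dots<n$ of Definition 1.2. In the next two lemmas, the instance is $(\mu,\kappa,\rho)$-planted and $\kappa$ is a power of two.

**Lemma 7.1.** *There is an absolute constant $C_0$ with the following property. If $\operatorname{dist}(y,\pi)\le e_0$ and*
$$h\ge C_0\,\delta^{-2}\,(L^2\rho^2+\kappa^2Le_0), \tag{17}$$
*then $y$ is $(\mu,\kappa,h)$-certified, and (16) holds with $\delta/2$ in place of $\delta$.*

**Lemma 7.2.** *If $\tau\le\mu$, then the reference order $y$ has $\operatorname{dist}(y,\pi)=O(\kappa^6L^6\rho^2)$.*

**Proposition 7.3.** *On every $(\mu,\kappa,\rho)$-planted instance, Step 2 of Algorithm 1 yields $h=O(\kappa^{14}L^{11}\rho^2)$, and Theorem 1.3(b) holds.*

*Proof.* We may assume that $n$ exceeds a large constant multiple of $\kappa^{14}L^{11}\rho^2$, as both claims are trivial otherwise.

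Applying (2) to sets of size two gives $W\le3\kappa\rho\mu$, so $\tau\le\mu$. Moreover, $(n-1)W\ge w(1,A)\ge\mu(n-1)-\rho\mu\sqrt{n-1}$, so $\mu\le2W$. Thus, Step 2 tries some $\nu\in(\mu/2,\mu]$. Replace $\mu$ by $\nu$, $\rho$ by $2\rho$, and $\kappa$ by the power of two in $[2\kappa,4\kappa)$. The instance is planted with these parameters, and still $\tau\le\mu$.

By Lemma 7.2, $e_0=\operatorname{dist}(y,\pi)=O(\kappa^6L^6\rho^2)$. Since $\delta^{-2}=O(\kappa^6L^4)$, Lemma 7.1 shows that some $h=O(\kappa^{14}L^{11}\rho^2)$ with $h\ge e_0$ is accepted. A smaller $h$ only shrinks the sets $F_u$.

Let $r\in F_u$. Taking $q=u$ in Definition 4.8 and replacing $y$ by $\pi$ gives
$$w(\pi[u],u)-w(\pi[r],u)\le8hW\le24\kappa\rho\mu h .$$
The left-hand side is a sum over an interval of $k\ge|r-u|-1$ elements, and $m$ contributes at least $\mu$ to each term. By (2), it is at least $\mu k-\rho\mu\sqrt k\ge\mu(k-\rho^2)/2$. Hence,
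$$|r-u|\le\Delta:=1+\rho^2+48\kappa\rho h=O(\kappa^{15}L^{11}\rho^3).$$
Step 3 fixes every pair $uv$ with $v-u>2\Delta$. □

Propositions 6.1 and 7.3 together prove Theorem 1.3.

**Random instances.** Let $0<\mu\le1$ and fix $\kappa$. An instance is *random with signal $\mu$* if the $w_{uv}$ with $u<v$ are independent with means in $[\mu,\kappa\mu]$, and their centered parts $g_{uv}$ satisfy $\mathbb E\exp(tg_{uv})\le\exp(t^2/2)$ for all real $t$.

**Corollary 7.4.** *On a random instance with signal $\mu$, with probability at least $1-1/n$, Algorithm 1 leaves only $O(n\mu^{-3}\log^{13}n)$ variables unfixed. If $\mu\ge n^{-1/3}\log^5n$, it fixes a fraction $1-o(1)$ of all variables.*

*Proof.* A $k\times k$ matrix with independent centered entries satisfying the above moment bound has spectral norm $O(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Apply this to the upper triangle of $g[S]$, with $k=|S|$ and $t^2=5k\ln n$. Take a union bound over all $k$ and the at most $n^k$ sets of size $k$.

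Each of the at most $n^3$ interval sums in (2) exceeds $t\sqrt{|I|}$ in absolute value with probability at most $2e^{-t^2/2}$. Take $t^2=12\ln n$.

Thus, with probability at least $1-1/n$, the instance is planted with $\rho=O(\sqrt{\log n}/\mu)$. Now apply Theorem 1.3(b). □

**Proposition 7.5.** *Fix $\beta>0$. Consider random instances with signal $\mu\ge n^{-1/3}$ and $\Pr(w_{uv}\ge\beta)\ge\beta$ for all $uv\in P_A$. With probability $1-o(1)$, no pair satisfies any of (4)–(7) or their mirror images, and no pair satisfies (8) for $P=\emptyset$, even with equality allowed. Hence, these conditions fix no variable, however they are iterated.*

*Proof.* The following statements hold together with probability $1-o(1)$.

We have $W=O(\sqrt{\log n})$. By Hoeffding's inequality and a union bound, every pair $ab$ has at least $\beta^2n/2$ elements $v$ with $w_{bv}\ge\beta$ and $w_{va}\ge\beta$. Each such $v$ contributes at least $\beta$ to the right-hand sides of (4), (5) and (8), for every $R$ and $\theta$. So these conditions fail.

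Condition (6) implies $w(A,v)\ge0$ for all but at most two elements $v$. So does (7), by the first inequality in (14). However, for $v\in\{1,2,3\}$,
$$w(v,A)\ge\mu(n-3)-2\kappa\mu-O(\sqrt{n\log n})>0 .$$
The last three elements exclude the mirror images. □

*Example 2.* The synthetic instances of Stein & Andres (2024) have Gaussian costs with means $\pm(1-\alpha)$ and standard deviation $0.2$. Here, $w/2$ is random with signal $\mu=1-\alpha$. Throughout the range
$$0\le\alpha\le1-n^{-1/3}\log^5n,$$
the earlier conditions asymptotically fix nothing, and Algorithm 1 fixes almost everything. Rounding the entries of $w/2$ to rationals within $\mu/2$ is harmless, because the errors can be absorbed into $m$.

*Example 3.* For $u<v$, let $w_{uv}$ be $1$ with probability $3/4$ and $-1$ otherwise, independently. For $a=1$ and $b=n$, the summands in (15) are independent with mean $1/16$, so (15) holds with probability $1-o(1)$. By Proposition 7.5, mixing alone is therefore strictly stronger than the earlier conditions combined.

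## 8. Conclusion

We have given polynomial-time partial optimality conditions that subsume those of Stein & Andres (2024) and αMOT. They fix almost all variables of random instances with signal $n^{-1/3}\log^5n$, where the earlier conditions fix none. The guarantees are asymptotic: the constants are large and unoptimized, and we report no experiments.

We do not prove that the exponent $1/3$ is optimal. The certified prefix distance in Proposition 7.3 remains $o(n)$ down to signal $n^{-1/2}\log^7n$, within logarithmic factors of the estimation threshold. Whether almost all individual variables can be fixed efficiently between these two signal levels remains open.

## A. Proofs

### Proof of Lemma 3.1

Halve the order $x$ recursively into intervals, in at most $L-2$ levels. Each pair $v<_xu$ is separated exactly once, with $v$ in the left half $I'$ and $u$ in the right half $I''$ of some interval $I$. The intervals of one level are disjoint. By the Cauchy–Schwarz inequality, one level contributes at most
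$$\sum_I\lambda\,\|1_{T\cap I''}\|\,\|1_{S\cap I'}\|\le\lambda\|1_T\|\|1_S\|$$
in absolute value. Summing over the levels proves the claim. □

### Proof of Lemma 4.6

*Step 1: Short intervals of $x$ contain few heavy elements.* Fix any $q\in\{0,\dots,n\}$, and let $M,E$ be given by (C2) for $q$. Write
$$Z_d=x(q-d,q+d],\qquad T_s=\{u:\omega_q(u)=2s\}.$$
Let $\Theta\ge0$ be the least number such that
$$|Z_d\cap T_s|\le\Theta\,d/s\qquad\text{for all integers }d\ge e\text{ and all scales }s\ge Kd. \tag{18}$$
We claim that $\Theta\le h/(8L)$.

Elements of $y(q-d,q+d]$ can be remote only at scales below $d$, so their weight is at most $2d$. By (18), each scale $s\ge Kd$ contributes weight at most $2\Theta d$ to $Z_d$. Thus, for $d\ge e$ and $S\subseteq Z_d\cup y(q-d,q+d]$,
$$\sum_{u\in S}\omega_q(u)\le2Kd\,|S|+2L\Theta d. \tag{19}$$

Fix $d,s$ as in (18). Let $T$ consist of those $u\in Z_d\cap T_s$ that are $(q,s)$-remote by the first alternative of Definition 4.4. Put
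$$\eta=1_{x(q-s,q-d]}-1_{y(q-s,q]} .$$
This vector has entries in $\{0,\pm1\}$, of which at most $4e+d\le5d$ are nonzero. For $u\in T$, moving $u$ into the gap after $x[q-s]$ gains at most $\nu$. That is,
$$w(u,y(q-s,q])+\sum_vw_{uv}\eta_v+\sum_{v\in Z_d,\ v<_xu}w_{uv}\le\nu .$$
The first term is at least $\nu s/2$. The matrix $M$ contributes at most $7\kappa\nu d$ in absolute value to the two sums. Since $s\ge32\kappa d$,
$$\sum_vE_{uv}\eta_v+\sum_{v\in Z_d,\ v<_xu}E_{uv}\le-\nu s/4. \tag{20}$$

We have $\|1_T\|_{q,s}^2=3s|T|$. Both $\eta$ and $1_{Z_d}$ are supported on at most $5d$ elements of $Z_s\cup y(q-s,q+s]$. By (19) with $s$ in place of $d$, their squared norms $\|\cdot\|_{q,s}^2$ are at most $s(11Kd+2L\Theta)$.

Sum (20) over $T$. Apply (16), with $s$ in place of $d$, to the first sum, and Lemma 3.1 to the second. This gives
$$\frac{|T|\nu s}{4}\le L\,\delta\nu\sqrt{h/s}\,\sqrt{3s|T|}\,\sqrt{s(11Kd+2L\Theta)},$$
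and hence $s|T|\le48L^2\delta^2h(11Kd+2L\Theta)$.

The same bound holds for the second alternative of Definition 4.4. There, we move $u$ into the gap after $x[q+s]$ and use columns instead of rows. Add the two bounds, divide by $d\ge h$, and maximize over $d$ and $s$:
$$\Theta\le1056KL^2\delta^2h+192L^3\delta^2\,\Theta .$$
Since $192L^3\delta^2\le\frac12$, we obtain $\Theta\le2112KL^2\delta^2h\le h/(8L)$. Thus, (18) and (19) hold for every $q$ with $\Theta=h/(8L)$. We use this value below.

*Step 2: Most misplaced elements are close to the cut.* Let $s_0$ be the least power of two with $s_0\ge Ke$. The set $U=y[p]\setminus x[p]$ has $e$ elements, all at positions greater than $p$ in $x$.

For a scale $s\ge s_0$, cover the positions in $(p+s,p+2s]\cap\{1,\dots,n\}$ by at most $K$ intervals $(q,q+s/K]$ with $p+s\le q<n$. For each such $q$, we have $U\subseteq y[q-s]$. By (C1), all but at most $\delta h$ elements of $U$ are $(q,s)$-remote. These have weight $2s'$ for some scale $s'\ge s$. By (18) with $d=s/K\ge e$,
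$$|U\cap x(q,q+s/K]|\le\delta h+\sum_{s'\ge s}\frac{\Theta s}{Ks'}\le\delta h+\frac{2\Theta}{K}.$$

Summing over intervals and scales, at most $L(K\delta h+2\Theta)\le h/2<e/2$ elements of $U$ have a position greater than $p+s_0$. Symmetrically, fewer than $e/2$ elements of $x[p]\setminus y[p]$ have a position at most $p-s_0$. The first property thus holds for $d=\min\{s_0,n\}$, and $e\le d\le2Ke$.

Finally, (19) for $q=p$ gives $\|1_Z\|_{p,d}^2\le2d^2+4Kd^2+2L\Theta d\le5Kd^2$. □

### Proof of Lemma 7.1

Fix $p$.

*Condition (C1).* Let $s\ge h$ be a scale. Let $T$ be the set of elements of $y[p-s]\cap\pi[p-s]$ that are not $(p,s)$-remote. Suppose that $|T|>4e_0$. Then $p-s\ge1$, so $I=\pi(p-s,p]$ has $s$ elements. The vector $\eta=1_{y(p-s,p]}-1_I$ has at most $4e_0$ nonzero entries. For $u\in T$, by (2) and (17),
$$\frac{\mu s}2>w(u,y(p-s,p])\ge\mu s-\rho\mu\sqrt s-4\kappa\mu e_0+(g\eta)_u\ge\frac{3\mu s}4+(g\eta)_u .$$
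Applying (2) to the union of $T$ and the support of $\eta$ yields
$$\sqrt{|T|}\,\frac{\mu s}{4}\le\rho\mu\sqrt{2|T|}\,\sqrt{4e_0}.$$
So $s/4\le\rho\sqrt{8e_0}\le\rho^2+2e_0$, which contradicts (17).

Hence, $|T|\le4e_0$, and at most $5e_0$ elements of $y[p-s]$ are not $(p,s)$-remote. The same holds for $A\setminus y[p+s]$ by symmetry. By (17), $10e_0\le\delta h$.

*Condition (C2).* For every power of two $t\ge h$,
$$|\{u:\omega_p(u)\le t\}|\le3t. \tag{21}$$
For $t\le n$, this follows from (C1), as these elements are not $(p,t)$-remote. For $t>n$, it is trivial.

Fix $d$ with $h\le d\le n$, and let $t_0$ be the least power of two with $t_0\ge d$. Partition $A$ into $A_{t_0}=\{u:\omega_p(u)\le t_0\}$ and $A_t=\{u:\omega_p(u)=t\}$ for powers of two $t>t_0$. At most $L$ classes are nonempty, and $t\le2(d+\omega_p(u))$ on $A_t$. Writing $\xi_t$ for the restriction of $\xi$ to $A_t$, the Cauchy–Schwarz inequality and (21) give
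$$\sum_t\sqrt t\,\|\xi_t\|_2\le\sqrt{2L}\,\|\xi\|_{p,d},\qquad \|\xi\|_1\le\sqrt{6L}\,\|\xi\|_{p,d}. \tag{22}$$

By (2) and (21), the block of $g$ on $A_t\times A_{t'}$ has spectral norm at most $\rho\mu\sqrt{3\max\{t,t'\}}\le\rho\mu\sqrt{3tt'/d}$. With (22),
$$|\xi^\top g\eta|\le2\sqrt3\,L\rho\mu\,d^{-1/2}\,\|\xi\|_{p,d}\|\eta\|_{p,d}. \tag{23}$$

Let $B$ be the symmetric difference of $y[p]$ and $\pi[p]$, so $|B|\le2e_0$. Put $M_{uv}=\mu$ if $u\in y[p]$, $v\notin y[p]$ and $\{u,v\}\cap B\ne\emptyset$. Put $M_{uv}=m_{uv}$ otherwise. This matrix does not depend on $d$, and it satisfies the entrywise constraints of (C2).

The entries of $m-M$ are at most $2\kappa\mu$ in absolute value, and they vanish outside the rows and columns of $B$. Since $\sum_{u\in B}|\xi_u|\le\sqrt{2e_0/d}\,\|\xi\|_{p,d}$, (22) gives
$$|\xi^\top(m-M)\eta|\le4\kappa\mu\sqrt{12Le_0}\;d^{-1/2}\,\|\xi\|_{p,d}\|\eta\|_{p,d}. \tag{24}$$
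By (17), (23) and (24), the matrix $E=g+m-M$ satisfies (16) with $\nu=\mu$ and with $\delta/2$ in place of $\delta$. □

### Proof of Lemma 7.2

By Lemma 7.1 with $e_0=0$, the order $\pi$ is $(\mu,\kappa,h_0)$-certified for some $h_0=O(\kappa^6L^6\rho^2)$. The reference order $y$ is $\mu$-stable. Suppose that $e=\operatorname{dist}(y,\pi)>h_0$.

Apply Lemma 4.6 with $\pi$ as the certified order and $y$ as the stable one. We obtain an interval $Z$ of $y$ with $z=|Z|\le4Ke$ on which $y$ inverts at least $e^2/4$ pairs of $\pi$.

Let $X^*\in\mathcal X_Z$ be the restriction of $\pi$ to $Z$. For $X\in\mathcal X_Z$, put
$$\operatorname{inv}(X)=\sum_{u<v}X_{vu},\qquad \ell(X)=\sum_{u<v}w_{uv}X_{vu}=\tfrac12\langle w[Z],X^*-X\rangle .$$
By (2) and the nuclear norm constraint, $\frac12|\langle g[Z],X^*-X\rangle|\le\gamma$, where $\gamma=\rho\mu Lz^{3/2}\ge\mu$. Hence,
$$\mu\operatorname{inv}(X)-\gamma\le\ell(X)\le\kappa\mu\operatorname{inv}(X)+\gamma. \tag{25}$$

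Let $X$ be the matrix computed when re-sorting $Z$, and let $X'$ be the resulting order. We have $\ell(X)\le\ell(X^*)+\tau\le\gamma$. By (25), $\operatorname{inv}(X)\le2\gamma/\mu$.

Let $r,r',r^*$ be the vectors of row sums of $X,X',X^*$. Both $r'$ and $r^*$ are rearrangements of $0,\dots,z-1$, and $r'$ is ordered like $r$. By the rearrangement inequality,
$$\|r'-r\|_1\le\|r^*-r\|_1\le2\operatorname{inv}(X).$$
The number of inversions of a permutation is at most its total displacement (Diaconis & Graham, 1977). Therefore,
$$\operatorname{inv}(X')\le\|r'-r^*\|_1\le4\operatorname{inv}(X)\le8\gamma/\mu .$$

Re-sorting $Z$ gains at most $\tau\le\gamma$, because the local search has stopped. With (25),
$$\frac{\mu e^2}{4}-\gamma\le\ell(y|_Z)\le\ell(X')+\gamma\le(8\kappa+2)\gamma .$$
Thus, $e^2\le44\kappa\rho L(4Ke)^{3/2}$, which gives $e=O(\kappa^5L^2\rho^2)$. In either case, $e=O(\kappa^6L^6\rho^2)$. □
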